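\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\kd}{k_{{\rm d},i}}
\newcommand{\ks}{k_{{\rm s},i}}
\newcommand{\vmax}{v_{\rm max}}
\newcommand{\Dst}{D_{\rm st}}
\newcommand{\Dsf}{D_{\rm sf}}
\newcommand{\Th}{T_{\rm h}}
\newcommand{\gae}{\gamma_{\rm e}}
\newcommand{\eps}{\varepsilon}

\title{\bf On the Stabilizing Effect of Safety Filters in Connected Cruise Control:\\
A Sharp Threshold for Dissipating Traffic Waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety filters based on control barrier functions are added to cruise controllers to prevent collisions, while the smoothness of traffic is left to the nominal design.
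We show that a time headway filter can itself dissipate traffic waves, even when the nominal controllers are string unstable.
We assume that every vehicle starts safely and carries a filter with exact, undelayed measurements.
The key condition is \emph{tightness}: at the safe distance for a given speed, the nominal range policy asks for a speed that is higher by at least $\mu$, up to the speed limit.
For any $\mu>0$, slowdowns do not deepen along a chain of any length, and a congested ring of $N$ vehicles settles to within $\eps$ of uniform flow in time $O(N^2(1/\mu+\log(N/\eps)))$.
This holds for heterogeneous vehicles and arbitrary time-varying connectivity with reaction and communication delays, under explicit upper bounds on the speed and acceleration gains and on the initial braking.
The ring result has a delay-free analogue with response lag.
Tightness is a sharp threshold.
For identical, delay-free vehicles, $\mu=0$ still gives global stability, whereas a filter that is not tight leaves string unstable gains unstable on some rings.
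At $\mu=0$, with a matched filter gain and a speed gain that varies in time, waves can survive for a time exponential in $N$.
\end{abstract}

\section{INTRODUCTION}

Stop-and-go waves can form on a road without any bottleneck.
When each vehicle amplifies the speed fluctuations of its predecessor, a mild slowdown grows into a jam, and on a ring road the jam circulates indefinitely~\cite{Bando,Sugiyama}.
Automated vehicles can counteract this~\cite{Stern}.
In \emph{connected cruise control (CCC)}, the usual way is to select the gains from the string stable region of a stability chart~\cite{Ge}.
This relies on linearization, and the chart changes with the delays and with the communication network.

Safety is treated by a different tool, the \emph{control barrier function (CBF)}~\cite{Ames}.
Molnar, Orosz and Ames~\cite{MOA} derived safety charts and safety filters for one CCC vehicle.
They suggested that the nominal law may be tuned for performance and then filtered, and they named vehicle networks as the next problem.
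Later work added long-range links and response lag~\cite{Chen}, and filtered controllers that are designed to stabilize traffic~\cite{Zhao}.
In these works, stability is certified for the nominal law.
General studies of filtered linear systems ask whether a stable loop stays stable, and show that it need not~\cite{Mestres,Kiss}.
Safety and stability have also been obtained together for purpose-built laws, including externally positive controllers~\cite{Lunze}, nonlinear cruise controllers~\cite{Karafyllis,Theodosis,Trakas} and mode-switching controllers on a ring~\cite{Pooladsanj}.
These results do not describe traffic in which a string unstable law acts whenever the filter allows it.

In this paper, we show that the time headway filter of~\cite{MOA} can create stability that the nominal traffic lacks, provided that all vehicles carry it and start safely.
We make two contributions.
First, we prove that a filter that is strictly tight relative to the range policy, by however small an amount, keeps slowdowns from deepening and brings a ring to uniform flow in polynomial time.
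The nominal controllers need to satisfy only one inequality (Theorem~\ref{th:main}).
We verify it for CCC networks with delays under explicit gain bounds (Theorem~\ref{th:ccc}), and treat response lag separately (Theorem~\ref{th:lag}).
Second, for identical delay-free vehicles, we prove that tightness is necessary and sufficient for the filter to stabilize all gains on all congested rings (Theorem~\ref{th:threshold}).
We then construct waves that become exponentially long-lived at the threshold, using a time-varying gain or an exponentially small control error (Theorem~\ref{th:critical}).

Several ingredients have earlier origins.
Taking the minimum of a desired and a safe action goes back at least to Gipps~\cite{Gipps}.
Braking bounds that vanish with the speed are imposed on the lead vehicle in~\cite{MOA,Karafyllis}.
We shift such a bound to an arbitrary speed level, and show that the filter reproduces it and, on a ring, raises the level.
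The closest mathematical result is that of Proskurnikov and Cao~\cite{PC}: bounded solutions of Laplacian differential inequalities on uniformly strongly connected graphs reach consensus.
In the simplest delay-free case, a tight filter produces such an inequality.
Their theorem gives no rate and does not include delays, and we do not use it.

\section{CONNECTED CRUISE CONTROL}

Consider vehicles $i=1,\dots,N$ on a single lane, where vehicle $i$ has speed $v_i$ and follows vehicle $i-1$ at distance $D_i$:
\begin{equation}
\dot D_i=w_i:=v_{i-1}-v_i,\qquad \dot v_i=u_i .
\label{eq:model}
\end{equation}
Here $u_i$ is the net acceleration.
On an \emph{open road}, vehicle $0$ is a leader with prescribed speed.
On a \emph{ring}, $N\ge2$, indices are taken modulo $N$, and $L=\sum_i D_i$ is constant.
We write $r_+=\max\{r,0\}$.

The basic CCC law~\cite{Ge,MOA}, without acceleration feedback, is $u_i=\kd$ with:
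\begin{equation}
\begin{gathered}
\kd=A\big(V(D_i)-v_i\big)+B\big(W(v_{i-1})-v_i\big),\\
V(D)=\min\{\kappa(D-\Dst),\vmax\},\qquad W(v)=\min\{v,\vmax\},
\end{gathered}
\label{eq:basic}
\end{equation}
where $A,\kappa>0$ and $B\ge0$.
Its linearization is string stable if and only if $A\ge2(\kappa-B)$.

We also consider heterogeneous vehicles that respond to any other vehicles:
\begin{equation}
\begin{split}
\kd(t)&=\min\big\{\bar a,\ c(\vmax-v_i(t)),\ k_i(t)\big\},\\
k_i(t)&=A_i\big(V_i(D_i(t-\tau_i))-v_i(t-\tau_i)\big)+d_i(t)\\
&\quad+\sum_j\Big[B_{ij}(t)\big(W(v_j(t-\sigma_{ij}))-v_i(t-\tau_i)\big)+C_{ij}(t)\dot v_j(t-\sigma_{ij})\Big].
\end{split}
\label{eq:network}
\end{equation}
This law has an acceleration limit $\bar a\in(0,\infty]$, a speed limiter with gain $c>0$, reaction delays $\tau_i\ge0$, link delays $\sigma_{ij}\ge0$, and measurable, locally bounded errors $d_i$.
The range policies $V_i\le\vmax$ are nondecreasing and Lipschitz.
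The gains $B_{ij},C_{ij}\ge0$ are measurable, so links may appear and disappear arbitrarily.
On the open road we take $C_{i0}=0$.
For speeds up to $\vmax$, law~\eqref{eq:basic} is a special case, because its speed limiter is inactive when $c\ge A+B$.

Vehicle $i$ is \emph{safe} when:
\begin{equation}
h_i:=D_i-R_i(v_i)\ge0 .
\label{eq:h}
\end{equation}
The safe distance $R_i:\R\to\R$ has a locally Lipschitz derivative with $0<T_-\le R_i'\le T_+$.
The time headway criterion of~\cite{MOA} is $R_i(v)=\Dsf+\Th v$.
On a ring, the fastest safe uniform flow has distances $R_i(v^*)$ and speed $v^*$ given by:
\begin{equation}
\sum_i R_i(v^*)=L .
\label{eq:vstar}
\end{equation}
We call the ring \emph{congested} if $v^*<\vmax$.
Our results depend on the position of the safe set relative to the range policy.

\begin{definition}
The safe distances, and the filters that enforce them, are \emph{$\mu$-tight}, with $\mu\ge0$, if for all $i$:
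\begin{equation}
V_i(R_i(v))\ge\min\{v+\mu,\vmax\},\qquad \forall v\in[0,\vmax].
\label{eq:tight}
\end{equation}
\end{definition}

For~\eqref{eq:basic}, the choice $\Th=1/\kappa$, $\Dsf=\Dst+\mu/\kappa$ is $\mu$-tight.
Below the speed limit, it lowers the equilibrium speed at a given density by $\mu$.

By convention, we set $V_i(D)=V_i(R_i(0))$ for $D<R_i(0)$, so that~\eqref{eq:tight} extends to $v<0$.
Safe motions with nonnegative speeds never reach these distances and are unaffected.

\section{CONTROL BARRIER FUNCTIONS}

The CBF condition~\cite{Ames} for~\eqref{eq:h} is $\dot h_i\ge-\alpha_i(h_i)$.
We take $\alpha_i$ locally Lipschitz and strictly increasing, with $\alpha_i(0)=0$ and $\alpha_i(r)\ge\alpha_0r$ for $r\ge0$, where $\alpha_0>0$.
Since $\dot h_i=w_i-R_i'(v_i)u_i$, the input closest to $\kd$ that meets this condition is given by the \emph{safety filter}~\cite{MOA}:
\begin{equation}
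u_i=\min\{\kd,\ks\},\qquad \ks=\frac{w_i+\alpha_i(h_i)}{R_i'(v_i)} .
\label{eq:filter}
\end{equation}
Whatever $\kd$ is, $\dot h_i>0$ when $h_i<0$.
Hence a vehicle that starts safe remains safe.

To allow for delays, we fix a memory length $\sigma>0$.
A \emph{solution} consists of locally Lipschitz functions on $[-\sigma,\infty)$ that satisfy~\eqref{eq:model} and~\eqref{eq:filter} for almost every $t\ge0$.
Its restriction to $[-\sigma,0]$ is the \emph{history}, which we take to be constant for delay-free laws.
For~\eqref{eq:network}, the assumptions below give $\sum_jC_{ij}\le B/c<1$.
Any undelayed loop of accelerations is then a contraction, and the method of steps gives a unique solution for each safe history.

With response lag $\xi>0$, the second equation of~\eqref{eq:model} is replaced by:
\begin{equation}
\dot v_i=a_i,\qquad \xi\dot a_i=u_i-a_i .
\label{eq:lag}
\end{equation}
For affine $R_i$, one then uses the \emph{extended CBF} $h_{{\rm e},i}=\dot h_i+\gamma h_i$ with $\gamma>0$~\cite{Xiao,Chen}.
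We treat the speed limit in the same way, through $\tilde v_i=v_i+a_i/\gamma$.
For a gain $\gae>0$, the filter selects the largest $u_i\le\kd$ such that:
\begin{equation}
\dot h_{{\rm e},i}\ge-\gae h_{{\rm e},i},\qquad \dot{\tilde v}_i\le\gae(\vmax-\tilde v_i).
\label{eq:lagfilter}
\end{equation}
Both conditions are upper bounds on $u_i$.
The first involves $a_{i-1}$, which connectivity provides.

\section{STABILIZATION BY SAFETY FILTERS}

The mechanism can be seen in~\eqref{eq:basic}.
A vehicle can become slower than all the others only through the distance term $A(V(D_i)-v_i)$.
On a tight safe set this term is nonnegative.
Thus, by braking early, the filter removes the reason to brake too much later.
We now make this quantitative.

\subsection{General Nominal Controllers}

Fix a rate $c>1/T_-$.

\begin{definition}
A number $\ell$ is a \emph{floor} on a time interval if all speeds, including that of a leader, are at least $\ell$ there, and:
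\begin{equation}
\dot v_i\ge-c(v_i-\ell)\quad\text{almost everywhere},\qquad i=1,\dots,N .
\label{eq:floor}
\end{equation}
\end{definition}

Condition~\eqref{eq:floor} says that $e^{ct}(v_i(t)-\ell)$ is nondecreasing.
Any number below a floor is a floor.
For a constant history, the lowest initial speed is a floor.

\begin{definition}
The nominal inputs are \emph{admissible} along a solution, with parameters $\eta>0$ and $\bar v$, if for almost every $t\ge0$ and every floor $\ell\le\bar v$ on $[t-\sigma,t]$:
\begin{equation}
\kd(t)\ge c\big(\ell+\eta-v_i(t)\big),\qquad i=1,\dots,N .
\label{eq:adm}
\end{equation}
\end{definition}

That is, no nominal controller brakes harder than is needed to approach, at rate $c$, a speed slightly above the floor.
There is no upper bound on $\kd$ and no stability assumption.
The proofs of all results are in the Appendix.

\begin{theorem}\label{th:main}
Consider a solution of~\eqref{eq:model},~\eqref{eq:filter} with admissible nominal inputs, whose history is safe and has a floor $\ell_0\le\bar v$.
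On the open road, assume $v_0(t)\ge\ell_0$ for all $t$.
\begin{enumerate}[label=(\roman*)]
\item All vehicles remain safe, and $\ell_0$ is a floor for all time.
\item On a ring, let $v_\infty=\min\{v^*,\bar v\}$ and:
\begin{equation}
t_N=T_+N\Big(N+\frac2\lambda\Big),\qquad \lambda=\min\{\alpha_0T_-,\ cT_--1\}.
\label{eq:tN}
\end{equation}
For $0<\eps\le\eta$, we have $\min_iv_i(t)\ge v_\infty-\eps$ whenever:
\begin{equation}
t\ge(t_N+\sigma)\Big(\frac{2(v_\infty-\ell_0)}{\eta}+\log_2\frac\eta\eps+1\Big).
\label{eq:time}
\end{equation}
If $v^*\le\bar v$, then $v_i\to v^*$ and $D_i\to R_i(v^*)$ exponentially.
\end{enumerate}
\end{theorem}

Part~(i) rules out the growth of a slowdown into a jam.
If a chain starts from steady motion and its leader slows to $\ell_0$, no follower ever drops below $\ell_0$, and the braking bound~\eqref{eq:floor} is the same for every $N$.
Part~(ii) shows that, when $v^*\le\bar v$, waves that are already present disappear whatever their amplitude.

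\subsection{Connected Vehicle Networks}

A strictly tight filter makes CCC admissible.

\begin{theorem}\label{th:ccc}
Consider~\eqref{eq:model},~\eqref{eq:network},~\eqref{eq:filter} with a $\mu$-tight filter, $\mu>0$, and a safe history with speeds at most $\vmax$.
Let $c>1/T_-$, $\tau_i\le\tau\le\sigma$, $\sigma_{ij}\le\sigma$, and:
\begin{equation}
A_i\ge A>0,\qquad \sum_jB_{ij}(t)\le B<b:=ce^{-c\tau},\qquad cC_{ij}(t)\le B_{ij}(t).
\label{eq:gains}
\end{equation}
For $\bar v<\vmax$, set:
\begin{equation}
\eta=\frac1{2c}\min\big\{\bar a,\ A\mu,\ A(\vmax-\bar v),\ (b-B)(\vmax-\bar v)\big\}.
\label{eq:eta}
\end{equation}
If $d_i\ge-c\eta$, then the nominal inputs are admissible.

In particular, let $d_i\equiv0$ and let the history have a floor $\ell_0\ge0$.
Then, on every ring, all speeds converge to $\min\{v^*,\vmax\}$.
If $v^*<\vmax$ and $\mu,\eps\in(0,1]$, then $\max_i|v_i(t)-v^*|\le\eps$ for:
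\begin{equation}
t\ge MN^2\Big(\frac1\mu+\log\frac N\eps\Big),
\label{eq:poly}
\end{equation}
where $M$ depends only on $A,B,c,\tau,\sigma,\bar a,T_\pm,\alpha_0,\vmax$ and $v^*$.
\end{theorem}

Condition~\eqref{eq:gains} takes the place of the stability chart.
It puts no upper bound on the distance gains or the link delays, and no restriction on the topology.
Without acceleration feedback and reaction delay, it holds for every $B$ once $c$ is large.
For $0<\tau<T_-$, the choice $c=1/\tau$ turns the bound on $B$ into:
\begin{equation}
B\tau<1/e .
\label{eq:e}
\end{equation}
For example, the gains $(A,B)=(0.4,0.3)\,{\rm s}^{-1}$ with $\kappa=0.6\,{\rm s}^{-1}$, which serve as the unsafe example in~\cite{MOA}, are string unstable.
With $\Th=1/\kappa$ and any $\Dsf>\Dst$, Theorem~\ref{th:ccc} covers them for reaction delays up to $1.2\,$s.

The number $1/e$ is the classical non-oscillation threshold of car following~\cite{Herman}, and it cannot be increased if floors are to persist for all $A>0$.
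Indeed, let the leader drive at speed $\ell$, and let one follower start far behind at a constant speed in $(\ell,\vmax)$.
For $A=0$, the excess $p=v_1-\ell$ obeys $\dot p(t)=-Bp(t-\tau)$, and it becomes negative if $B\tau>1/e$~\cite{Gyori}.
By continuity this also happens for small $A>0$, while the filter is still inactive.

Braking limits can be included.
Saturating $k_i$ from below at $-\underline a$ only increases $\kd$, so it preserves~\eqref{eq:adm}.
If the safe distance contains a stopping distance term as in~\cite{Ames}, say $R_i(v)=\Dsf+\Th v+v^2/(2\underline a)$ on $[0,\vmax]$, then $\ks\ge-v_i/R_i'(v_i)>-\underline a$ for nonnegative speeds.
Hence $u_i\in[-\underline a,\bar a]$ whenever $\ell_0\ge0$.

\subsection{Response Lag}

In the variables $\tilde v_i$, the extended CBF filter has the form~\eqref{eq:filter}.
This leads to the following result.

\begin{theorem}\label{th:lag}
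Consider a congested ring with lag~\eqref{eq:lag}, affine $\mu$-tight $R_i$ with $\mu\in(0,1]$, and the filter~\eqref{eq:lagfilter}.
Let $\kd=k_i$ from~\eqref{eq:network}, without delays, errors or acceleration feedback, and let:
\begin{equation}
A_i\ge A>0,\qquad \sum_jB_{ij}(t)\le B<\gamma(1-\gamma\xi).
\label{eq:laggains}
\end{equation}
Suppose that initially $h_i,h_{{\rm e},i}\ge0$ and $v_i,\tilde v_i\in[\ell_0,\vmax]$ with $\ell_0\ge0$.
Then these inequalities hold for all time.
Moreover, for $\eps\in(0,1]$, we have $\max_i|v_i(t)-v^*|\le\eps$ under~\eqref{eq:poly}, with $M$ independent of $N,\mu,\eps$, the links and the initial state.
\end{theorem}

For $\gamma=1/(2\xi)$, the bound is $B<1/(4\xi)$.
No relation between the lag and the time headway is required.

\subsection{The Threshold}

We now take identical vehicles with the basic law~\eqref{eq:basic}, common $R$ and $\alpha$, and no lag.
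We allow the gain $B$ of vehicle $i$ to be replaced by a measurable function $B_i(t)$.

\begin{theorem}\label{th:threshold}
Consider~\eqref{eq:model},~\eqref{eq:basic},~\eqref{eq:filter} on a ring.
\begin{enumerate}[label=(\roman*)]
\item Let $R$ be $0$-tight, $A>0$, $B_i(t)\in[0,B_+]$ and $0<v^*<\vmax$.
Then the uniform flow with speed $v^*$ is globally asymptotically stable within the safe states with speeds in $[0,\vmax]$.
The deficit $v^*-\min_iv_i$ is nonincreasing and is halved within time $e^{MN}$, with $M$ independent of $N$ and the solution.
\item Let $R$ not be $0$-tight.
Then, for all constant gains with $A<2(\kappa-B)$ and all large $N$, there is a ring length with a safe but unstable uniform flow whose speed lies in $(0,\vmax)$.
\end{enumerate}
\end{theorem}

For the time headway criterion, $0$-tightness reads:
\begin{equation}
\Dsf\ge\Dst\qquad\text{and}\qquad \Dsf+\Th\vmax\ge\Dst+\vmax/\kappa .
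\end{equation}
The safety charts of~\cite{MOA} are drawn on the other side of this threshold, for $\Dst>\Dsf$ and $\Th\le1/\kappa$.
The proof of~(ii) uses only that the filter is inactive near uniform flow.
It therefore also applies to the distance and time to conflict filter of~\cite{MOA}, at any uniform flow with distance above $\Dsf$ and speed in $(0,\vmax)$.

The time bound is polynomial in $N$ for $\mu>0$ but exponential for $\mu=0$.
The next theorem shows that this difference is real.

\begin{theorem}\label{th:critical}
Fix $v^*\in(0,\vmax)$, $A>0$ and $B\in[0,\kappa)$ with $A\ne2(\kappa-B)$.
Consider~\eqref{eq:model},~\eqref{eq:basic},~\eqref{eq:filter} with $R(v)=\Dst+(v+\mu)/\kappa$ and $\alpha(r)=Ar$ on the ring with $L=NR(v^*)$.
There are $c_0,M>0$, independent of $N$ and $\mu$, such that the following hold for all large $N$.
\begin{enumerate}[label=(\roman*)]
\item Let $A>2(\kappa-B)$, $\mu=0$ and $B_i(t)\in[B,\kappa]$.
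For every safe solution with nonnegative speeds along which $V$ does not saturate, the Euclidean distance to uniform flow is at most $Me^{-c_0t/N^2}$ times its initial value.
\item Let $A<2(\kappa-B)$ and $0\le\mu\le c_0/N$.
There are gains $B_i(t)\in[B,\kappa]$ and a safe solution with speeds in $[0,\vmax]$ such that:
\begin{equation}
\max_iv_i(t)-\min_iv_i(t)\ge c_0\qquad\text{for}\quad 0\le t\le\frac{c_0}{N(\mu+e^{-c_0N})}.
\label{eq:lower}
\end{equation}
\item Let $A<2(\kappa-B)$, $\mu=0$ and $B_i(t)\equiv B$.
There are errors $|d_i(t)|\le Me^{-c_0N}$ that, when added to $\kd$, sustain a safe periodic wave in which every speed stays in $[0,\vmax]$ and varies by at least $c_0$.
\end{enumerate}
\end{theorem}

At $\mu=0$, therefore, the classical string stability boundary no longer decides whether waves vanish.
For unsaturated motions with gains in $[B,\kappa]$, it separates polynomial from exponential worst-case lifetimes.
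Part~(iii) explains why one should choose $\mu>0$.
At $\mu=0$ an exponentially small error sustains a wave of fixed size, whereas Theorem~\ref{th:ccc} completely rejects errors up to a level that is independent of $N$.

Neither factor in the term $N^2/\mu$ of~\eqref{eq:poly} can be dropped.
Part~(ii) gives a lifetime of order $1/(N\mu)$ down to exponentially small $\mu$.
For fixed $\mu>0$, small solutions with $h_i=0$ obey $\dot v_i=\kappa w_i$, whose slowest mode decays at rate $\kappa(1-\cos(2\pi/N))\le2\pi^2\kappa/N^2$.

\section*{CONCLUSION}

A time headway safety filter that is carried by all vehicles, and is slightly tighter than their range policies, keeps slowdowns from deepening and dissipates waves on a congested ring in polynomial time.
Explicit gain bounds replace the requirement of string stability, and the loss in equilibrium speed can be made arbitrarily small at the cost of slower convergence.
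For identical delay-free vehicles, tightness is the exact threshold for stabilizing all gains.

The open-road guarantee is one-sided: it controls slowdowns, and we do not claim $L_2$ string stability.
Our exponential lifetime uses a time-varying gain or a small error, and it remains open for constant gains without errors.
Partial penetration and delays inside the filter are also left for future work.

\section*{APPENDIX}

On a ring, a lower bound on the speeds controls the whole safe state.
If all $h_i\ge0$ and all $v_i\ge v^*-\eps$, the numbers $D_i-R_i(v^*)$ are at least $-T_+\eps$ and sum to zero.
Together with $R_i(v_i)\le D_i$, this gives:
\begin{equation}
|D_i-R_i(v^*)|\le NT_+\eps,\qquad |v_i-v^*|\le NT_+\eps/T_- .
\label{eq:allstate}
\end{equation}
The following lemma raises such a lower bound.
It uses a truncated energy, in the manner of De Giorgi and Stampacchia.

\begin{lemma}\label{lem:lift}
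Let $D_i,v_i$ be locally Lipschitz on $[t_0,\infty)$, indexed modulo $N$, with $\sum_iD_i=L$, $h_i\ge0$, $v_i(t_0)\ge\ell$, and almost everywhere:
\begin{equation}
\dot v_i\ge\min\{c(\ell+\eta-v_i),\ \ks\}.
\label{eq:ineq}
\end{equation}
If $c>1/T_-$ and $0<\eta'\le\min\{\eta,v^*-\ell\}$, then $\ell+\eta'/2$ is a floor on $[t_0+t_N,\infty)$.
\end{lemma}

\begin{proof}
Let $g_i=(\ell+\eta'-v_i)_+$.
Where $g_i>0$, we have $w_i\ge g_i-g_{i-1}$, so~\eqref{eq:ineq} and~\eqref{eq:tN} give:
\begin{equation}
R_i'(v_i)\dot v_i\ge\min\{(1+\lambda)g_i,\ g_i-g_{i-1}+\alpha_0h_i\}\ge g_i-g_{i-1}.
\label{eq:g}
\end{equation}
By~\eqref{eq:vstar}, at each time some vehicle $j$ has $D_j\ge R_j(v^*)$.
If $g_j>0$, then $h_j\ge T_-(v^*-v_j)\ge T_-g_j$, and the right side of~\eqref{eq:g} improves to $g_j-g_{j-1}+\lambda g_j$.
Define:
\[
E=\sum_i\int_{v_i}^\infty(\ell+\eta'-r)_+R_i'(r)\,dr,\qquad S=\sum_i(g_i-g_{i-1})^2 .
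\]
Then $E\ge0$, $E(t_0)\le NT_+\eta'^2/2$, and almost everywhere:
\[
-\dot E=\sum_ig_iR_i'(v_i)\dot v_i\ge\sum_ig_i(g_i-g_{i-1})+\lambda g_j^2=\tfrac12S+\lambda g_j^2 .
\]
Let $\hat g=\max_ig_i$.
Going once around the ring gives $2(\hat g-g_j)\le\sum_i|g_i-g_{i-1}|\le\sqrt{NS}$.
By the Cauchy--Schwarz inequality:
\[
\hat g^2\le\Big(\frac N2+\frac1\lambda\Big)\Big(\frac S2+\lambda g_j^2\Big)\le-\Big(\frac N2+\frac1\lambda\Big)\dot E .
\]
If $\hat g>\eta'/2$ throughout $[t_0,t_0+t_N]$, then $E$ decreases by more than $NT_+\eta'^2/2$, which is impossible.
Hence all speeds are at least $\ell'=\ell+\eta'/2$ at some time $t_1\le t_0+t_N$.

Let $\tilde g_i=(\ell'-v_i)_+$.
Where $\tilde g_i>0$, the first entry in~\eqref{eq:ineq} is positive and the second is at least $-\tilde g_{i-1}/T_-$.
Thus $\dot{\tilde g}_i\le\tilde g_{i-1}/T_-$ almost everywhere, and Gronwall's inequality gives $\sum_i\tilde g_i=0$ for $t\ge t_1$.
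Both entries in~\eqref{eq:ineq} are then at least $-c(v_i-\ell')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) Safety follows from~\eqref{eq:filter}.
Fix $t_1>0$.
As the solution is locally Lipschitz, there is a largest floor $\ell$ on $[-\sigma,t_1]$.
Suppose that $\ell<\ell_0$, and set:
\[
\ell'=\ell+\min\{\eta,\ e^{-ct_1}(\ell_0-\ell)\}\in(\ell,\ell_0].
\]
Since $e^{ct}(v_i-\ell)$ is nondecreasing, $v_i\ge\ell'$ on $[0,t_1]$.
The same bound holds for a leader by assumption.
Therefore $\ks\ge-(v_i-\ell')/T_-\ge-c(v_i-\ell')$ on $[0,t_1]$.
Admissibility, applied with the floor $\ell$, gives $\kd\ge-c(v_i-\ell')$.
So $\ell'$ is a floor on $[0,t_1]$, and it is one on $[-\sigma,0]$ because $\ell'\le\ell_0$.
This contradicts the choice of $\ell$.

(ii) Safety and~\eqref{eq:vstar} imply $\ell_0\le v^*$.
Suppose that $\ell<v_\infty$ is a floor on $[t_0-\sigma,\infty)$ with $t_0\ge0$.
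Admissibility gives~\eqref{eq:ineq} for $t\ge t_0$.
Apply Lemma~\ref{lem:lift} with $\eta'=\min\{\eta,v_\infty-\ell\}$.
The supposition then holds again, with $\ell+\eta'/2$ and $t_0+t_N+\sigma$ in place of $\ell$ and $t_0$.

By~(i), we can start from $\ell_0$ and $t_0=0$.
Each round replaces $x=v_\infty-\ell$ by $x-\min\{\eta,x\}/2$.
At most $2(v_\infty-\ell_0)/\eta$ rounds give $x\le\eta$, and at most $\log_2(\eta/\eps)+1$ more give $x\le\eps$.
This proves~\eqref{eq:time}.
The last claim follows from~\eqref{eq:allstate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ccc}]
The filter keeps $h_i\ge0$, and the limiter keeps $v_i\le\vmax$.
Take a time $t$ at which the derivatives in~\eqref{eq:network} exist, and a floor $\ell\le\bar v$ on $[t-\sigma,t]$.
Put $p=v_i(t-\tau_i)-\ell\in[0,\vmax-\ell]$.
By~\eqref{eq:floor}, $p\le e^{c\tau}(v_i(t)-\ell)$, that is, $bp\le c(v_i(t)-\ell)$.

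At time $t-\sigma_{ij}$, every $j\in\{1,\dots,N\}$ satisfies:
\[
B_{ij}(W(v_j)-\ell)+C_{ij}\dot v_j\ge(B_{ij}-cC_{ij})(v_j-\ell)\ge0 .
\]
The left side is also nonnegative for a leader, since $C_{i0}=0$.
Hence the sum in~\eqref{eq:network} is at least $-Bp$.
By safety and~\eqref{eq:tight}, the distance term is at least $A\min\{\mu,\vmax-\ell-p\}$.
Moreover:
\begin{equation}
A\min\{\mu,\vmax-\ell-p\}+(b-B)p\ \ge\ \min\big\{A\mu,\ \min\{A,b-B\}(\vmax-\ell)\big\}.
\label{eq:gainbound}
\end{equation}
The right side is at least $2c\eta$, so $k_i\ge2c\eta-bp+d_i\ge c(\ell+\eta-v_i(t))$.
The other two entries of $\kd$ satisfy the same bound, because $\bar a\ge c\eta$, $v_i(t)\ge\ell$ and $\vmax\ge\ell+\eta$.
This proves admissibility.

Now let $d_i\equiv0$, so that every $\bar v<\vmax$ is allowed.
If $v^*\ge\vmax$, Theorem~\ref{th:main} with the floor $0$ gives $\liminf_{t\to\infty}v_i\ge\bar v$ for all $\bar v\in[0,\vmax)$, so $v_i\to\vmax$.
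If $v^*<\vmax$, take $\bar v=v^*$.
For $\mu\le1$, the number $\eta$ is bounded above and below by constant multiples of $\mu$.
Then~\eqref{eq:poly} follows from~\eqref{eq:allstate} and from~\eqref{eq:time} with accuracy $\min\{\eta,\eps T_-/(NT_+)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lag}]
Let $\tilde D_i=D_i+w_i/\gamma$, $\tilde h_i=\tilde D_i-R_i(\tilde v_i)$ and $b=\gamma(1-\gamma\xi)$.
Direct computation gives $\sum_i\tilde D_i=L$, $\tilde h_i=h_{{\rm e},i}/\gamma$, and:
\[
\dot{\tilde D}_i=\tilde v_{i-1}-\tilde v_i,\qquad \dot v_i=\gamma(\tilde v_i-v_i),\qquad \gamma\xi\,\dot{\tilde v}_i=u_i-b(\tilde v_i-v_i).
\]
The filter~\eqref{eq:lagfilter} therefore yields:
\begin{equation}
\dot{\tilde v}_i=\min\Big\{\frac{k_i-b(\tilde v_i-v_i)}{\gamma\xi},\ \ \gae(\vmax-\tilde v_i),\ \ \frac{\tilde v_{i-1}-\tilde v_i+\gae\tilde h_i}{R_i'}\Big\}.
\label{eq:tilde}
\end{equation}
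The last two entries preserve $\tilde v_i\le\vmax$ and $\tilde h_i\ge0$, which in turn preserve $v_i\le\vmax$ and $h_i\ge0$.

If $\ell\le\min_jv_j$, then $\ell\le v^*$.
Using~\eqref{eq:gainbound} with $p=v_i-\ell$, we obtain:
\begin{equation}
k_i-b(\tilde v_i-v_i)\ge\eta_0-b(\tilde v_i-\ell),\qquad \eta_0=\min\big\{A\mu,\ \min\{A,b-B\}(\vmax-v^*)\big\}.
\label{eq:lagbound}
\end{equation}
Let $\underline v(t)=\min_j\min\{v_j,\tilde v_j\}$.
Almost everywhere, its derivative equals that of a component attaining the minimum.
If this component is $v_i$, its derivative is $\gamma(\tilde v_i-v_i)\ge0$.
If it is $\tilde v_i$, all entries of~\eqref{eq:tilde} are nonnegative, by~\eqref{eq:lagbound} with $\ell=\underline v$.
So $\underline v$ is nondecreasing, which completes the first claim.

Set $c=\max\{b/(\gamma\xi),\gae,2/T_-\}$ and $c\eta=\min\{\eta_0/(\gamma\xi),\gae(\vmax-v^*)\}$.
If $\ell\le\underline v(t_0)$, then $(\tilde D_i,\tilde v_i)$ satisfy~\eqref{eq:ineq} for $t\ge t_0$, with $\alpha_i(r)=\gae r$.
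For $\eta'=\min\{\eta,v^*-\ell\}>0$, Lemma~\ref{lem:lift} gives $\tilde v_i\ge\ell+\eta'/2$ from time $t_0+t_N$ on.
After a further time $(\ln2)/\gamma$, also $v_i\ge\ell+\eta'/4$.
Thus each round raises the lower bound on $\underline v$ by $\eta'/4$.
Counting rounds as before and using~\eqref{eq:allstate} gives~\eqref{eq:poly}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
(i) Since $\kd\le0$ when $v_i\ge\vmax$, the speeds stay at most $\vmax$.
Put $z_i=\min\{R^{-1}(D_i),\vmax\}$.
Safety and tightness give $v_i\le z_i\le V(D_i)$ and $h_i\ge T_-(z_i-v_i)$.
For a slowest vehicle, both $\kd$ and $\ks$ are therefore nonnegative.
So $\min_iv_i$ is nondecreasing, and stability follows from~\eqref{eq:allstate}.

Let $\ell=\min_iv_i(t_0)$, $x=v^*-\ell$, $p_i=v_i-\ell$ and $G_i=D_i-R(\ell)$.
For $t\ge t_0$, we have $G_i\ge T_-p_i\ge0$ and $z_i-\ell\ge\min\{G_i/T_+,x\}$.
With $a_1=\min\{A,\alpha_0T_-/T_+\}$ and $b_1=\max\{B_+,1/T_-\}$, both $\kd$ and $\ks$ are at least $a_1(z_i-v_i)-b_1p_i$.
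Hence, with $c_1=a_1+b_1$:
\[
\dot G_i=p_{i-1}-p_i\ge p_{i-1}-c_1G_i,\qquad \dot p_i\ge a_1\min\{G_i/T_+,x\}-c_1p_i .
\]
By~\eqref{eq:vstar}, some $j$ has $G_j(t_0)\ge T_-x$.
Denote $G_j/T_+,\,p_j,\,G_{j+1}/T_+,\,p_{j+1},\dots$ by $X_0,\dots,X_{2N-1}$, and let $a_2=\min\{a_1,1/T_+,1\}$.
Then $\dot X_0\ge-c_1X_0$ and $\dot X_k\ge a_2\min\{X_{k-1},x\}-c_1X_k$.
Multiplying by $e^{c_1(t-t_0)}$ and integrating, we get by induction:
\[
X_k(t)\ge(T_-/T_+)\,a_2^k\,e^{-c_1(t-t_0)}x\qquad\text{for } t\ge t_0+k .
\]
At $t=t_0+2N$, all $p_i$ are thus at least $e^{-M_1N}x$ for a constant $M_1$.
The deficit is multiplied by at most $1-e^{-M_1N}$ in every interval of length $2N$.
This gives the halving time and, by~\eqref{eq:allstate}, global convergence.

(ii) By continuity, $V(R(v))<v$ for some $v\in(0,\vmax)$.
The distance $D=\Dst+v/\kappa$ then exceeds $R(v)$.
At the uniform flow $(D,v)$ we have $\ks>0=\kd$, so the filter is inactive nearby.
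The Fourier mode with wave number $\varphi=2\pi/N$ has the characteristic equation:
\[
s^2+(A+B)s+A\kappa=(Bs+A\kappa)e^{-{\rm i}\varphi}.
\]
Its root near zero is $s=-{\rm i}\kappa\varphi+\kappa\big((\kappa-B)/A-1/2\big)\varphi^2+O(\varphi^3)$, which has positive real part for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:critical}]
Let $\beta=\kappa-B$, $e_i=\kappa h_i$ and $z_i=v_i+e_i$.
Away from saturation, $\ks=\kappa w_i+Ae_i$ and $\kd=A(e_i+\mu)+B_i(t)w_i+d_i$, where $d_i=0$ except in~(iii).
The closed loop is:
\begin{gather}
\dot z_i=\kappa w_i,\qquad \dot e_i=-Ae_i+y_i,\qquad \textstyle\sum_iz_i=Nv^*,\label{eq:lin}\\
y_i=\big((\kappa-B_i(t))w_i-A\mu-d_i\big)_+ .\label{eq:y}
\end{gather}

For~(i), let $E=\sum_i\big((z_i-v^*)^2/\kappa+e_i^2/\beta\big)$.
Using $2\sum_i(v_i-v^*)w_i=-\sum_iw_i^2$, $e_i\ge0$ and $y_i\le\beta|w_i|$, we find:
\[
\dot E\le-\sum_i\big(w_i^2-4e_i|w_i|+(2A/\beta)e_i^2\big).
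\]
The quadratic form is positive definite for $A>2\beta$.
Since $z_{i-1}-z_i=w_i+e_{i-1}-e_i$, the Poincar\'e inequality on the cycle bounds $E$ by a constant times $N^2\sum_i(w_i^2+e_i^2)$.
This proves~(i).

For~(ii) and~(iii), we prescribe $y_i$ as a traveling pulse, solve the linear equations~\eqref{eq:lin}, and then choose $B_i$ or $d_i$ so that~\eqref{eq:y} holds.
All constants below, including those in $O(\cdot)$, are independent of $N$ and $\mu$.

\emph{Step 1: transfer functions.}
We use the transform $\hat f(s)=\int_\R f(x)e^{-sx}dx$, and denote a convolution operator by its transform.
Fix $\beta'\in(A/2,\beta]$.
For a time shift $\theta$ between consecutive vehicles, define:
\[
J(s)=\frac{e^{s\theta}-1}{s},\qquad Q=\kappa J-1,\qquad \chi=(s+A)Q-\beta'sJ,
\]
\[
K=\frac{sJ}{(s+A)Q},\qquad K_1=-\frac{J}{(s+A)Q}\Big(\frac A{s+A}+\frac1Q\Big).
\]
At $\theta=1/\kappa$, we have $Q(0)=\chi(0)=0$, $Q'(0)>0$ and $\chi'(0)=(A/2-\beta')/\kappa<0$.
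Also, $Q$ has no other zero on the imaginary axis, since $|\kappa J|<1$ there except at $0$.
Furthermore, $Q\to-1$ as $|{\rm Im}\,s|\to\infty$, uniformly for bounded ${\rm Re}\,s$ and $\theta$.

Now fix $\theta$ slightly larger than $1/\kappa$, so that $\delta=Q(0)>0$ and $\chi(0)=A\delta>0$.
By the implicit function theorem and Hurwitz's theorem, there are $s_0>0$ and $\zeta,\nu\in(0,s_0)$ such that $-\zeta$ is the only zero of $Q$ in $|{\rm Re}\,s|\le s_0$, while $\chi(\nu)=0$ and $\chi'(\nu)<0$.

The functions $K$, $K_1$ and $1+1/Q=\kappa J/Q$ are analytic and $O(1/(1+|s|))$ in a strip $-2s_1\le{\rm Re}\,s\le s_0$ with $0<s_1\le\nu$.
By the Paley--Wiener theorem, each of their kernels $k$ has $e^{2s_1x}k$ and $e^{-s_0x}k$ in $L^2$.
By the Cauchy--Schwarz inequality:
\begin{equation}
\int_\R|k(x)|\big(e^{s_1|x|}+e^{-\nu x}\big)dx<\infty .
\label{eq:kernel}
\end{equation}

\emph{Step 2: a pulse, by Wiener--Hopf factorization.}
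Up to an additive constant, $\chi(s)=\int e^{sr}dm(r)-s$.
Here $m\ge0$ consists of a point mass $\kappa-\beta'$ at $\theta$ and the density $A\kappa$ on $[0,\theta]$.
Subtracting $Q(-\zeta)=0$ and $\chi(\nu)=0$ gives:
\[
\frac{Q(s)}{s+\zeta}=\int_0^\theta e^{sx}q(x)\,dx,\qquad \frac{\chi(s)}{\nu-s}=1-\int_0^\theta e^{sx}n(x)\,dx,
\]
with the nonnegative functions:
\[
q(x)=\kappa\int_x^\theta e^{-\zeta(r-x)}dr,\qquad n(x)=\int_{[x,\theta]}e^{\nu(r-x)}dm(r),
\]
extended by zero outside $[0,\theta]$.
Letting $s\to\nu$ shows that $\int e^{\nu x}n(x)dx=1+\chi'(\nu)<1$.

For $\rho\in\{0,1\}$, define by convolutions on $[0,\infty)$:
\[
F=\big(\rho q+\nu e^{-\nu\,\cdot}*q\big)*\sum_{j\ge0}n^{*j},
\]
where $n^{*0}$ is the unit point mass at zero.
Put $f(x)=F(-x)$ for $x\le0$ and $f(x)=0$ for $x>0$.
After weighting by $e^{\nu x}$, the series is dominated by a geometric one, so $0\le f(x)=O(e^{\nu x})$.
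The term $j=0$ shows that $f>0$ for $x<0$.
For $\rho=1$, it also shows that $f(x)\ge c_1e^{\nu x}$ for $x\le0$, with $c_1>0$.
On the imaginary axis, since $1-\beta'K=\chi/((s+A)Q)$:
\[
\hat f=\frac{(\nu+\rho(\nu-s))\,Q}{(s+\zeta)\,\chi},\qquad (1-\beta'K)\hat f=\frac{\nu+\rho(\nu-s)}{(s+A)(s+\zeta)} .
\]
The last expression is the transform of a function supported on $x\ge0$, which is nonnegative if $\rho=0$.
Hence:
\begin{equation}
\beta'Kf=f\ \text{ for } x\le0,\qquad\text{and, if }\rho=0,\quad Kf\le0\ \text{ for } x>0 .
\label{eq:pulse}
\end{equation}
By~\eqref{eq:kernel}, we also have $K_1f=O(e^{\nu x})$.

\emph{Step 3: a slowly decaying solution on the ring.}
Let $P=N\theta$, and let $Y$ be the $P$-periodic function that equals $f$ on $[-P/2,P/2)$.
The difference $Y-f$ is bounded, and it is $O(e^{-\nu P/4})$ on $[-3P/4,3P/4]$.
By~\eqref{eq:kernel}, there is $c_2>0$ such that:
\begin{equation}
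|KY-Kf|+|K_1Y-K_1f|=O(e^{-c_2N})\qquad\text{on } [-P/2,P/2].
\label{eq:per}
\end{equation}
Denoting the mean over a period by a bar, define the periodic functions:
\[
H=\frac{Y}{s+A},\qquad \Theta=\frac{H}{s+A},\qquad \Phi=\frac HQ-\Big(1+\frac1\delta\Big)\bar H,\qquad Z=\Phi+H .
\]
Then $H,\Theta\ge0$ and $\bar Z=0$.
So there is a periodic $\Psi$ with $\Psi'=(\Theta'-Z)/Q$ and $\bar\Psi=-\bar\Theta$.
The function $Y$ is bounded uniformly in $N$, both pointwise and in $L^1$ over a period.
By~\eqref{eq:kernel}, the same holds for $H,\Theta,\Phi,Z$ and $\Psi'$, so $\Psi$ is uniformly bounded too.

Write $\Delta=sJ$, that is, $\Delta g(x)=g(x+\theta)-g(x)$.
The definitions give:
\begin{equation}
\begin{gathered}
Z'=\kappa\Delta\Phi,\qquad (\Psi+\Theta)'=\kappa\Delta\Psi+Z,\\
\Delta\Phi=KY,\qquad \Delta\Psi=K_1Y+\frac\theta\delta\Big(1+\frac1\delta\Big)\bar H .
\end{gathered}
\label{eq:ids}
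\end{equation}
Since $\bar H=\bar Y/A$, the last term is at least $c_3/N$ with $c_3>0$.

For $\Lambda>0$ and $\omega\in[0,1]$, set:
\begin{equation}
\begin{gathered}
v_i=v^*+\Lambda\big[(1-\omega t)\Phi+\omega\Psi\big],\qquad e_i=\Lambda\big[(1-\omega t)H+\omega\Theta\big],\\
y_i=\Lambda(1-\omega t)Y,
\end{gathered}
\label{eq:ansatz}
\end{equation}
with all profiles evaluated at $x_i=t-i\theta$, reduced modulo $P$ to $[-P/2,P/2)$.
By~\eqref{eq:ids}, these functions solve the differential equations in~\eqref{eq:lin}.
Summing~\eqref{eq:ids} over $i$ shows that $\sum_iZ(x_i)$, and then $\sum_i(\Psi+\Theta)(x_i)$, is constant in time.
Both have zero mean, so $\sum_iz_i=Nv^*$.

As long as $0\le\omega t\le1/2$, we have $e_i\ge0$, so the motion is safe.
We fix $\Lambda$ so small that, for small $\mu$, also $v_i>0$ and $z_i+\mu<\vmax$.
Then no saturation occurs.

\emph{Step 4: proof of~(ii).}
Take $\rho=1$ and $\beta'<\beta$.
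For $x_i\le0$ and $0\le\omega t\le1/2$, equations~\eqref{eq:pulse}--\eqref{eq:ansatz} give, for a constant $M_2$:
\[
\frac{\beta w_i-y_i}{\Lambda}\ \ge\ \Big[\frac{c_1}2\Big(\frac\beta{\beta'}-1\Big)-M_2\omega\Big]e^{\nu x_i}+\frac{\beta c_3\omega}{N}-M_2e^{-c_2N}.
\]
Choose:
\[
\omega=\frac{N}{\beta c_3}\Big(\frac{A\mu}{\Lambda}+M_2e^{-c_2N}\Big).
\]
If $c_0$ is small, $\mu\le c_0/N$ and $N$ is large, then $\omega\le1$ and the bracket is nonnegative.
Thus $\beta w_i\ge y_i+A\mu>0$ whenever $x_i\le0$.

At those times set $B_i(t)=\kappa-(y_i+A\mu)/w_i\in[B,\kappa]$.
When $x_i>0$, we have $y_i=0$, and we set $B_i(t)=\kappa$.
Then~\eqref{eq:y} holds, so~\eqref{eq:ansatz} is an exact solution up to time $1/(2\omega)$.
Afterwards we continue it with any gains in $[B,\kappa]$.
At each $t\le1/(2\omega)$, some vehicle has $x_i\in(-\theta,0]$, and for it $w_i\ge y_i/\beta\ge\Lambda c_1e^{-\nu\theta}/(2\beta)$.
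Decreasing $c_0$ if necessary gives~\eqref{eq:lower}.

\emph{Step 5: proof of~(iii).}
Take $\rho=0$, $\beta'=\beta$ and $\omega=\mu=0$, so that~\eqref{eq:ansatz} is periodic.
Set $d_i=\beta w_i-y_i$ when $x_i\le0$, and $d_i=\beta(w_i)_+$ when $x_i>0$.
Then~\eqref{eq:y} holds with $B_i(t)\equiv B$.
By~\eqref{eq:pulse} and~\eqref{eq:per}, $d_i=O(e^{-c_2N})$.
Finally, $\Phi(0)-\Phi(-\theta)=(KY)(-\theta)\to f(-\theta)/\beta>0$ as $N\to\infty$, so the amplitude is bounded below.
\end{proof}

\end{document}
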